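# Collaborative Scoring with Unequal Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In collaborative scoring, $n$ players learn their binary opinions of $n$ objects by evaluating a few objects each and sharing the results. When budgets are equal, a polylogarithmic increase in the budgets brings the error within a constant factor of the diameter of a team of like-minded players. Gilbert, Guerraoui, Malakouti Rad and Zadimoghaddam suggested that their techniques extend to unequal budgets.

We show that the constant factor does not extend. There are budgets under which a player can recover its preferences exactly whenever its team agrees on everything, yet every protocol loses a factor $\Omega(\log\log n)$ when the team is only similar. This holds even if all players are honest and all budgets are multiplied by $\log^{O(1)}n$. Restoring a constant factor requires multiplying them by $n^{\Omega(1)}$.

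The bound is tight. Suppose that public coins are available and that the number of team members required at each budget level is known. We give a protocol with polylogarithmic overhead that achieves the factor $O(\log\log n)$ for every player to whom exact recovery could be guaranteed. It tolerates any number of dishonest players.

**Keywords:** collaborative filtering, lower bounds, resource augmentation, fault tolerance

## 1. INTRODUCTION

Consider a program committee in which everyone wants an opinion on every submission, and some members have far more reading time than others. A member with little time can borrow the opinions of a like-minded colleague who has read everything, but she must first work out which colleague that is. If there are too many to check, she can rely on an intermediary, who shares her taste and has enough time to check them. She may need a second intermediary to find the first.

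If everyone along this chain has exactly the same taste, nothing is lost. If their tastes are only similar, each link can lose a little. This paper determines how much loss is unavoidable.

**Unequal budgets.**

Gilbert et al. [7] study the case in which every player has budget $B$. Their protocol uses $B\log^{O(1)}n$ probes per player, and its error is within a constant factor of the diameter of a team of $n/B$ similar players. In their conclusion they raise the case of unequal budgets. They expect their techniques to carry over, provided that each cluster has a large enough total budget.

A large total budget is not sufficient, for a simple reason given in Section 3: a player with a small budget may be unable to recognize its teammates. We therefore ask a more generous question. Suppose the budgets suffice for *exact* recovery whenever the team has identical preferences. Do slightly larger budgets then suffice for a constant-factor approximation?

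**Our results.**

The players are divided into $t$ tiers by budget, and a team must contain a known number of honest players from each tier. A protocol may exceed the budgets by a factor $A$.

- *Lower bound.* With $\ell+1$ tiers, the approximation ratio of some player can be forced to be at least $\ell/2$, for $\ell$ up to $\Omega(\log(\log n/\log A))$. This holds with honest players only, although the exact problem has a deterministic solution within the original budgets (Theorem 3).

- *Matching protocol.* With public coins, and with $A$ between a fixed power of $\log n$ and $n^{1/6}$, the optimal worst-case ratio for $t\ge2$ tiers is
$$\Theta\Big(\min\Big\{t,\ \log\frac{\log n}{\log A}\Big\}\Big).$$
The upper bound holds for every player for whom the exact problem is solvable, against any number of dishonest players (Theorem 12).

- *Who can be served.* We identify, up to polylogarithmic factors, the smallest budget with which a player can solve the exact problem against arbitrary behavior outside its team (Theorem 10 and Lemma 11).

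Thus the constant factor survives for two budget levels, once the total-budget condition is corrected, but it fails in general.

In the lower bound, each member of the team lacks one block of opinions that all the others hold, and the block is lost at that link of the chain. Hiding the block from the later links requires many decoys, so the tier sizes grow doubly exponentially. The protocol shows that such growth is necessary. As long as the number of candidate vectors has not dropped to its square root, a lost block can be restored from the earlier candidates.

**Roadmap.**

Section 2 gives the model. Section 3 defines the problem and proves the lower bound. Sections 4 and 5 cover related work and a sampling tool. Section 6 presents the protocol. Section 7 shows that it serves every player for whom the exact problem is solvable, and Section 8 concludes.

## 2. BASIC MODEL

There are $n$ players and $n$ objects. Player $q$ has an unknown vector $v(q)\in\{0,1\}^n$, and a *probe* reveals to $q$ one coordinate of $v(q)$. Players communicate through a bulletin board on which posts cannot be forged or altered. Only probes are charged: players may wait, compute with real numbers, and post freely.

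The preferences and the set of dishonest players are fixed before the execution. Dishonest players know all preferences, may collude, and may post anything. Besides private coins, a protocol may use *public coins*, which are fresh random bits that everyone sees when they are drawn. Our lower bounds allow public coins, and our protocol assumes them. (In [7], shared randomness comes from electing a leader, which requires an honest majority.)

Logarithms are in base 2, and $L=\lceil\log n\rceil$. The players are partitioned into $t\le L+1$ *tiers*; rounding budgets to powers of two ensures this bound. Tier $j$ has $N_j$ players, each with integer budget $b_j\ge1$. We write $b(p)$ for the budget of player $p$. A protocol has *augmentation* $A$ if no honest player $p$ ever makes more than $A\,b(p)$ probes.

We write $|x-y|$ for Hamming distance and $\|x-y\|$ for Euclidean distance, so $|x-y|=\|x-y\|^2$ on binary vectors. The notation $\tilde O$ hides a fixed power of $\log n$. Throughout, $n$ is sufficiently large.

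## 3. COLLABORATIVE SCORING WITH UNEQUAL BUDGETS

Each tier has a *quota* $a_j\in\{0,\dots,N_j\}$. The tiers, budgets and quotas form the *profile*, which is known to the protocol. A *team* is a set of honest players with at least $a_j$ members in tier $j$, for every $j$. Let $D_p$ be the least Hamming diameter of a team containing $p$, or $\infty$ if there is none. With one tier and quota $n/B$, this is the benchmark of [7, Definition 1], restricted to honest players.

**Definition 1.** *A protocol has* ratio $r$ for $p$ *if, on every instance, the output $w(p)$ satisfies $|w(p)-v(p)|\le rD_p$ with probability at least $1-1/n$.*

One might hope that $\sum_j a_jb_j\ge n$ is enough for a finite ratio. To see that it is not, let $K$ players have budget $n$, and let each like a different single object. Let $p$ have the same vector as a random one of them, and let all other players like nothing. Then $p$ and its twin have total budget above $n$ and diameter $0$. Yet with $K/10$ probes, $p$ finds its object with probability at most $1/10$, and otherwise can only guess. The next definition excludes such obstacles.

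**Definition 2.** *A profile* supports $p$ *if some protocol with augmentation 1 outputs $w(p)=v(p)$ with probability at least $2/3$ on every instance with $D_p=0$, whatever the number and behavior of the dishonest players.*

**Theorem 3.** *Let $A\ge1$ and $g=\lceil40A\rceil$, and let $\ell\ge1$ satisfy $g^{3^{\ell-1}}\le n^{1/5}$. There are a profile with $\ell+1$ tiers and a player $p$ such that:*

1. *The profile supports $p$, by a deterministic protocol.*
2. *For every integer $1\le\Delta\le\sqrt n$ and every protocol with augmentation $A$, there is an instance with no dishonest players on which $D_p\le2\Delta$ and, with probability at least $0.8$, $|w(p)-v(p)|\ge\ell\Delta$.*

PROOF. For $1\le i\le\ell$, tier $i$ has $N_i=g^{3^{i-1}}$ players. Tier $0$ holds all remaining players, including $p$. The budgets are $b_i=N_{i+1}$ for $0\le i<\ell$, and $b_\ell=n$. All quotas are 1.

For part (1), the players of tier $\ell$ probe everything and post their vectors. Then, for $i=\ell-1,\dots,0$, each player of tier $i$ considers the $N_{i+1}$ vectors posted by tier $i+1$. While two surviving vectors differ, it probes an object on which they differ and discards the vectors that are contradicted. It then posts a survivor. This takes fewer than $b_i$ probes. If a team has identical preferences, then by induction each of its members posts the correct vector.

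For part (2), put $k_j=N_j^2$, so that $N_i=g\,k_1\cdots k_{i-1}$. Choose disjoint blocks $X_{j,s}$ of $\Delta$ objects each, for $1\le j\le\ell$ and $s\in[k_j]$. They use at most $2\Delta N_\ell^2\le2n^{0.9}\le n$ objects. For each $i\ge1$ and each $x\in[k_1]\times\dots\times[k_{i-1}]$, choose a distinct player $q_i(x)$ of tier $i$.

In the *reference instance*, $q_i(x)$ likes exactly the blocks $X_{j,x_j}$ with $j<i$. All other players, including $p$, like nothing.

Now draw independent uniform $e_j\in[k_j]$. Let $p_0=p$, and let $p_i=q_i(e_1,\dots,e_{i-1})$ for $i\ge1$. The *real instance* differs from the reference instance only in that each $p_i$ also likes the blocks $X_{j,e_j}$ with $j>i$. Thus $p$ likes all $\ell$ blocks $X_{j,e_j}$, and for $i\ge1$, player $p_i$ likes all of them except the $i$th. The team $\{p_0,\dots,p_\ell\}$ has diameter at most $2\Delta$.

Fix all coins, and consider the reference execution, which does not depend on $e$. The real execution is identical to it unless, in the reference execution, some $p_i$ probes an object of $X_{j,e_j}$ with $j>i$. The identity of $p_i$ is independent of $e_j$, and $p_i$ touches at most $Ab_i$ blocks. So the executions differ with probability at most
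$$\sum_{j=1}^{\ell}\sum_{i<j}\frac{Ab_i}{k_j}\le\sum_{j=1}^{\ell}\frac{2AN_j}{N_j^2}\le\frac{4A}{g}\le0.1 .$$

Let $w$ be the output of $p$ in the reference execution. Restrict $w$ to $\bigcup_sX_{j,s}$. The indicator vectors of the blocks $X_{j,s}$ are at pairwise distance $2\Delta$, so this restriction is at distance less than $\Delta$ from at most one of them. Hence $w$ makes at least $\Delta$ errors there for every $j$, except with probability $\sum_j1/k_j<0.01$.

The real error is therefore at least $\ell\Delta$ with probability at least $0.89$. Averaging gives a fixed $e$ with the same property. $\square$

For $A=\log^{O(1)}n$ we can take $\ell=\Omega(\log\log n)$. The hard team contains a player who can probe every object, so it also meets the total-budget condition.

## 4. RELATED WORK

Awerbuch et al. [2] showed how players with identical preferences can reconstruct them with logarithmic overhead. Alon et al. [1] treated similar preferences, with a ratio proportional to $B$. Gilbert et al. [7], the closest work to ours, obtained a constant ratio and tolerated $n/(3B)$ dishonest players. Their lower bound on the ratio is the constant $1/4$.

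Later papers improved the probe complexity [10], and treated numerical grades [3] and comparisons [4]. Steinhardt et al. [12] studied a related rating problem with an unreliable majority. We know of no earlier analysis of the ratio under unequal budgets. Nor do we know of an earlier superconstant lower bound on it for binary preferences, in a setting where the exact problem is solvable.

Our protocol borrows several ideas. Its tree of subproblems follows the recursion of [2]. Regression from a few coordinates is leverage-score sampling [5, 11]. Approximating a mean by a small sample is standard in clustering [8]. Kearns, Roth and Ryu [9] analyze chains of agents that regress on their predecessors' predictions, though there the agents share one target and have no probe budgets. Lemma 8 is an energy-decrement argument in the style of Frieze and Kannan [6].

## 5. BACKGROUND

We use one form of the matrix Chernoff bound.

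**Theorem 4 (Tropp [13]).** *Let $M_1,\dots,M_k$ be independent positive semidefinite $d\times d$ matrices of norm at most $R$, with $\sum_i\mathbb E M_i=I$. Then $\sum_iM_i\succeq I/2$ except with probability at most $d\,e^{-1/(8R)}$.*

Let $\varepsilon=1/L^2$, and let $\Pi_S$ denote orthogonal projection onto a subspace $S$. The next lemma is standard [5, 11], and we include its proof.

**Lemma 5.** *Let $S$ be a subspace of dimension $d\le n^{O(1)}$, and let $k=8dL^2$. There are random linear maps $G$ into $\mathbb R^k$ and $F:\mathbb R^k\to S$, where each coordinate of $Gx$ is a multiple of one coordinate of $x$, such that:*

1. *$\|Fz\|^2\le2\|z\|^2$ for all $z$;*
2. *$\mathbb E\|Gx\|^2\le2\|x\|^2$ for each fixed $x$;*
3. *$\mathbb E\|FGx-\Pi_Sx\|^2\le\varepsilon\operatorname{dist}^2(x,S)$ for each fixed $x$.*

PROOF. The case $d=0$ is trivial. Otherwise, let the columns of $U$ be an orthonormal basis of $S$, and let $u_o$ be the rows of $U$. Draw $o_1,\dots,o_k$ independently with probabilities $\pi_o=\|u_o\|^2/d$, and set $(Gx)_i=x_{o_i}/\sqrt{k\pi_{o_i}}$.

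By Theorem 4 with $R=d/k$, the matrix $Q=U^TG^TGU$ satisfies $Q\succeq I/2$ with probability at least $1/2$. Redraw until it does. This at most doubles the expectation of any nonnegative quantity. Put $F=UQ^{-1}U^TG^T$. Then (1) holds, and (2) holds because $\mathbb E\|Gx\|^2\le\|x\|^2$ before conditioning.

For (3), let $r=x-\Pi_Sx$. Then $FGx-\Pi_Sx=UQ^{-1}U^TG^TGr$. Before conditioning, $U^TG^TGr$ is an average of $k$ independent vectors with mean $U^Tr=0$ and second moment at most $d\|r\|^2$. So the expectation in (3) is at most $2\cdot4\cdot(d/k)\|r\|^2=\varepsilon\|r\|^2$. $\square$

A player runs $\mathrm{Fit}(S)$ on a vector $x$ by drawing $F,G$ privately and computing $FGx$. This reads $\tilde O(\dim S)$ coordinates of $x$. Unless we say otherwise, $x$ is the player's own preference vector.

## 6. THE PROTOCOL

### 6.1 Preliminaries

For tier $j$, define
$$W_j=a_jb_j,\qquad K_j=N_j/a_j,$$
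with $K_j=\infty$ if $a_j=0$. Informally, a team's members in tier $j$ can jointly examine $W_j$ candidates, but the tier may contain $K_j$ rival groups of the same size. So the tier can replace $W_j$ candidates by $K_j$.

Let $\lambda=100t$. Call tier $j$ *usable at $M$* if
$$K_j<M,\qquad M\le\lambda^2W_j,\qquad K_j\le\lambda^2b_j .$$
Start with $M=n$. While some tier $j$ is usable at $M$, append the first such tier to a sequence called the *ladder*, and set $M=K_j$. Call the final value $M^*$ the *critical budget*. No tier appears twice in the ladder.

A *panel* of tier $j$ has $\kappa_j=\lceil2K_jL^2\rceil$ *seats*. Each seat is given to an independent uniform player of the tier, using fresh public coins. A post that is missing, or that lies outside the subspace prescribed for it, is read as $0$.

For the analysis, fix an honest player $p$ and a team $P\ni p$ of diameter $D_p$. Put
$$c=v(p),\qquad D=D_p+1/n,\qquad\rho=\sqrt D .$$
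Fix a set $P_j$ of exactly $a_j$ team members in each tier $j$. By a Chernoff bound, a panel gives at least $L^2$ seats to $P_j$, except with probability $e^{-L^2/4}$. Call a subspace $S$ *close* if $\operatorname{dist}^2(c,S)\le L^2D$. In this section, "whp" means with probability at least $1-n^{-4}$.

**Lemma 6.** *If $S$ is close and $q\in P$ runs $\mathrm{Fit}(S)$, the result is within $4\rho$ of $\Pi_Sc$ with probability at least $7/9$.*

PROOF. We have $\operatorname{dist}(v(q),S)\le(L+1)\rho$. By Lemma 5, the expected squared distance from the result to $\Pi_Sv(q)$ is at most $2D$. By Markov's inequality, the distance is at most $3\rho$ with probability at least $7/9$. Finally, $\|\Pi_Sv(q)-\Pi_Sc\|\le\rho$. $\square$

### 6.2 Overview

The protocol maintains a public subspace near $c$, starting from $\mathbb R^n$. Each tier of the ladder lowers its dimension and adds $O(D)$ to its squared distance from $c$ (Step 1). This alone gives ratio $O(t)$.

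To do better, we group the ladder into phases, during each of which $K_j$ falls at most to its square root. We keep the first list of candidates produced in the phase, and set aside a small subspace containing the directions that many candidates share (Step 2). Either this subspace is already near the best candidate, or the best candidate points in a rare direction. In the second case, each later tier recognizes that direction and undoes its own loss (Step 3). A whole phase then costs only $O(D)$.

### 6.3 Step 1: Reducing the Dimension

**Algorithm $\mathrm{Reduce}_j(S)$.** Perform the following trial $4L$ times, and list all the outputs.

1. Draw $F,G$ for $S$ with public coins. Let $z_q=Gv(q)\in\mathbb R^k$. Player $q$ can read any coordinate of $z_q$ with one probe.
2. Split the $k$ coordinates into $\lceil k/\kappa_j\rceil$ groups of size at most $\kappa_j$. Make the groups the leaves of a balanced binary tree.
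3. Process the nodes $x$ from the bottom up. At a leaf, let $I_x$ be the full space on its coordinates. Otherwise, let $I_x$ be the direct sum of the spaces $O_{x'}$ of its children. Draw a panel of tier $j$. For each seat, its holder $q$ runs $\mathrm{Fit}(I_x)$ on the restriction of $z_q$ to the coordinates below $x$, and posts the result. Let $O_x\subseteq I_x$ be the span of these posts.
4. Output $Fy$ for each $y$ posted at the root.

**Lemma 7.** *$\mathrm{Reduce}_j(S)$ lists $\tilde O(K_j)$ vectors of $S$. Whp, each honest player of tier $j$ makes $\tilde O(\dim S/a_j+K_j)$ probes. If $S$ is close, then whp some listed vector is within $17\rho$ of $\Pi_Sc$.*

PROOF. The list has $4L\kappa_j$ entries. A trial has $O(k+\kappa_j)$ seats, so whp each player holds $\tilde O(\dim S/N_j+1)$ of them. Each seat costs $\tilde O(K_j)$ probes, since $\dim I_x\le2\kappa_j$. This gives the probe bound.

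For accuracy, consider one trial and fix $G$. Condition on which seats are held by $P_j$, and assume that every panel has at least $L^2$ such seats. Their holders are independent and uniform in $P_j$.

Let $\mu$ be the mean of $z_q$ over $P_j$. A subscript $x$ denotes restriction to the coordinates below $x$. Define
$$\sigma_x^2=\operatorname{avg}_{q\in P_j}\|(z_q-\mu)_x\|^2,\qquad\alpha_x=\mathbb E\operatorname{dist}^2(\mu_x,I_x),\qquad\beta_x=\mathbb E\operatorname{dist}^2(\mu_x,O_x).$$
At a leaf, $\alpha_x=0$. At an internal node, $\alpha_x$ is the sum of the children's values of $\beta$, and $\sigma_x^2$ is the sum of their values of $\sigma^2$.

Take the first $s$ seats held by $P_j$ at node $x$. Let $\bar y$ be the average of their posts, $\bar z$ the average of their vectors $(z_q)_x$, and $\bar\xi$ the average of their errors in Fit. With $\Pi=\Pi_{I_x}$,
$$\bar y-\mu_x=(\Pi\mu_x-\mu_x)+\Pi(\bar z-\mu_x)+\bar\xi .$$
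The first term is orthogonal to $I_x$, and the other two lie in $I_x$. We have $\mathbb E\|\bar z-\mu_x\|^2=\sigma_x^2/s$. By Lemma 5, each error has expected squared norm at most $2\varepsilon(\alpha_x+\sigma_x^2)$, and by convexity so does $\bar\xi$. Hence, whatever the other players post,
$$\mathbb E\|\bar y-\mu_x\|^2\le\alpha_x+2\sigma_x^2/s+4\varepsilon(\alpha_x+\sigma_x^2).\tag{1}$$

Since $\bar y\in O_x$, taking $s=L^2$ gives $\beta_x\le(1+4\varepsilon)\alpha_x+6\varepsilon\sigma_x^2$. Let leaves have height 1. All heights $h$ are at most $2L$, so $28\varepsilon h\le1$. Induction then gives $\beta_x\le7\varepsilon h\,\sigma_x^2$ at height $h$. In particular, at the root $\alpha\le\sigma^2/2$.

Now apply (1) at the root with $s=1$. The first post $y$ from $P_j$ satisfies $\mathbb E\|y-\mu\|^2\le4\sigma^2$. Therefore
$$\mathbb E\|y-Gc\|^2\le8\sigma^2+2\|\mu-Gc\|^2\le8\operatorname{avg}_{q\in P_j}\|G(v(q)-c)\|^2 .$$
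Averaging over $G$ bounds this by $16D$. Since $Fy-\Pi_Sc=F(y-Gc)+(FGc-\Pi_Sc)$, Lemma 5 gives
$$\mathbb E\|Fy-\Pi_Sc\|^2\le64D+2\varepsilon\operatorname{dist}^2(c,S)\le66D .$$
The distance exceeds $17\rho$ with probability at most $66/289$. Allowing for a deficient panel, each trial succeeds with probability at least $2/3$, regardless of earlier trials. $\square$

### 6.4 Step 2: Removing Crowded Directions

For a subspace $H$, the *residual* of a vector $x$ is $r(x)=x-\Pi_Hx$. Call it *live* if $\|r(x)\|^2\ge1/n$. Given a list $\mathcal L$ and a vector $u\ne0$, let $E(u)$ consist of the entries of $\mathcal L$ whose residuals are live and make an angle of at most $30^\circ$ with $u$. Let $E(0)=\emptyset$.

**Lemma 8.** *Let $\mathcal L$ be a list of vectors of norm at most $n$, and let $\tau\ge1$. One can compute a subspace $H\subseteq\operatorname{span}\mathcal L$ of dimension $O(L|\mathcal L|/\tau)$ such that $|E(u)|\le\tau$ for every $u$.*

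PROOF. Start with $H=\{0\}$. While some live residual is within $60^\circ$ of more than $\tau$ live residuals, counting itself, add it to $H$ and recompute the residuals.

An addition multiplies the squared norms of more than $\tau$ live residuals by at most $\sin^260^\circ=3/4$, and increases none. A squared norm starts at no more than $n^2$ and is live only down to $1/n$. So each entry is counted $O(L)$ times, which bounds the number of additions.

At the end, the residuals of the entries of $E(u)$ are pairwise within $60^\circ$. Hence there are at most $\tau$ of them. $\square$

### 6.5 Step 3: Running a Phase

A *phase* consists of a tier $i$ of the ladder, together with all later tiers $j$ that have $K_j\ge\sqrt{K_i}$.

**Algorithm $\mathrm{Phase}(V)$.** All posted lists are prescribed to lie in the subspace $V$.

1. Let $\mathcal L=\mathrm{Reduce}_i(V)$, and discard its vectors of norm greater than $n$.
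2. Compute $H$ by Lemma 8, with $\tau=\lceil\sqrt{K_i}\rceil$. Set $Y=\mathcal L$.
3. For each later tier $j$ of the phase, in order:
   - (a) Let $Z=\mathrm{Reduce}_j(\operatorname{span}Y)$.
   - (b) Draw a panel of tier $j$. For each seat, its holder computes $y=\mathrm{Fit}(\operatorname{span}Z)$, and then posts $\mathrm{Fit}(\operatorname{span}E(r(y)))$.
   - (c) Replace $Y$ by the list of these posts.
4. Return $V'=H+\operatorname{span}Y$.

**Lemma 9.** *If $j$ is the last tier of the phase, then $\dim V'=\tilde O(K_j)$. If $\operatorname{dist}^2(c,V)\le L^2D/2$, then with probability at least $1-O(L)\,n^{-4}$,*
$$\operatorname{dist}^2(c,V')\le\operatorname{dist}^2(c,V)+135^2D .$$

PROOF. At the end, $|Y|=\tilde O(K_j)$ and $\dim H=\tilde O(\sqrt{K_i})=\tilde O(K_j)$. This proves the first claim.

Let $c'=\Pi_Vc$. Every subspace $S\subseteq V$ satisfies
$$\|\Pi_Sc-c'\|=\operatorname{dist}(c',S),\qquad\operatorname{dist}^2(c,S)=\operatorname{dist}^2(c,V)+\operatorname{dist}^2(c',S).$$
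So it suffices to show that $\operatorname{dist}(c',V')\le135\rho$. Moreover, every $S\subseteq V$ within $135\rho$ of $c'$ is close, so Lemmas 6 and 7 apply to it.

By Lemma 7, whp some $x^*\in\mathcal L$ is within $17\rho$ of $c'$. It is not discarded, since its norm is $O(\sqrt n)$. If $\|r(x^*)\|\le118\rho$, then $\operatorname{dist}(c',H)\le135\rho$, and we are done.

Suppose instead that $\|r(x^*)\|>118\rho$. Then this residual is live. We show that $Y$ always contains a vector within $21\rho$ of $c'$. This is true initially.

Assume it is true before tier $j$ acts. By Lemma 7, whp $Z$ contains a vector within $17\rho+21\rho=38\rho$ of $c'$. Consider a seat held by $P_j$. By Lemma 6, with probability at least $7/9$ its vector $y$ is within $42\rho$ of $c'$. In that case
$$\|r(y)-r(x^*)\|\le\|y-x^*\|\le59\rho<\tfrac12\|r(x^*)\| .$$
So the two residuals make an angle of less than $30^\circ$, and $x^*\in E(r(y))$.

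The subspace used in the second Fit therefore contains $x^*$, and is within $17\rho$ of $c'$. With probability at least $7/9$, the post is within $21\rho$ of $c'$. Whp, $P_j$ holds at least $L^2$ seats, and these use independent private coins. Hence whp one of them succeeds in both calls, and the claim is preserved. $\square$

### 6.6 Concluding Claims

**Theorem 10.** *For every profile and every $2\le A\le n$, there is a public-coin protocol with augmentation $\tilde O(A)$ that has ratio*
$$O\Big(\min\Big\{t,\ 1+\log\frac{\log n}{\log A}\Big\}\Big)$$
*for every honest player $p$ with $b(p)\ge M^*/\lambda^2$. It tolerates any number of dishonest players.*

PROOF. Cut the ladder after its first tier with $K_j\le A$, if there is one. Divide it into consecutive phases, and run them in order, starting from $V=\mathbb R^n$. Each player with $b(p)\ge M^*/\lambda^2$ then runs Fit on the final subspace $L^2$ times. It rounds each result to a binary vector, and outputs the coordinatewise majority.

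*Number of phases.* Suppose there are $\phi$ phases. Clearly $\phi\le t$. The first tier of phase $h$ has $K_j<n^{2^{1-h}}$. If $\phi\ge2$, the first tier of phase $\phi-1$ has $K_j>A$. Hence $\phi\le2+\log(\log n/\log A)$.

*Probes.* Suppose tier $j$ was appended to the ladder at value $M$. The subspace it reduces has dimension $\tilde O(M)=\tilde O(W_j)$, so Lemma 7 charges each of its players $\tilde O(W_j/a_j+K_j)=\tilde O(b_j)$ probes.

In step 3(b), whp each player holds $\tilde O(1)$ seats. A seat costs $\tilde O(K_j+\tau)=\tilde O(b_j)$ probes, by Lemma 8 and because $\tau\le K_j+1$. Seats in excess of these high-probability bounds are left empty, so the probe bounds hold in every execution.

The final subspace has dimension $\tilde O(\max\{A,M^*\})$. The last step therefore costs $\tilde O(A\,b(p))$ probes.

*Error.* Apply Lemma 9 to each phase in turn. Its hypothesis is maintained because $135^2t\le L^2/2$. The final subspace satisfies $\operatorname{dist}^2(c,V)\le135^2\phi D$.

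By Lemma 5 and Markov's inequality, each final Fit is at squared distance at most $2\cdot135^2\phi D$ from $c$ with probability at least $0.9$. A coordinate that is rounded wrongly contributes at least $1/4$ to this distance. So whp two thirds of the rounded vectors have at most $e=8\cdot135^2\phi D$ errors.

Wherever the majority is wrong, these good vectors supply wrong votes amounting to at least one sixth of all votes. The output therefore has at most $6e=O(\phi D)$ errors. If $D_p\ge1$, this is $O(\phi D_p)$. If $D_p=0$, it is less than 1, so the output is exact. The total failure probability is $O(L^2)\,n^{-4}\le1/n$. $\square$

## 7. DISHONEST PLAYERS

It remains to show that the players excluded from Theorem 10 cannot solve even the exact problem. Here dishonest players help the lower bound, by making a tier report the same statistics about every object.

**Lemma 11.** *If a profile supports $p$, then $b(p)\ge M^*/\lambda^2$.*

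PROOF. Suppose that $M^*>\lambda^2b(p)$, and consider a protocol as in Definition 2. We may assume that no player probes an object twice. Let $m=\lfloor M^*/\lambda\rfloor$, so that $m\ge\lambda$ and $m\ge M^*/(2\lambda)$.

Choose a secret object $o^*$ uniformly from $[m]$. We select *members*, who are honest and like only $o^*$. Player $p$ is a member. No tier is usable at $M^*$, so each tier falls under one of the following cases. We use the first that applies.

1. *$W_j<M^*/\lambda^2\le2m/\lambda$.* A fixed set of $a_j$ players are members. The others, apart from $p$, are honest and like nothing.

2. *$K_j\ge M^*\ge\lambda m$.* Each player other than $p$ is honest and likes one independent uniform object of $[m]$. Those who like $o^*$ are members.

3. *$K_j>\lambda^2b_j$.* Put $\eta=\lambda/K_j<1/(\lambda b_j)$. Each player other than $p$ receives independent bits $\xi,\zeta_1,\dots,\zeta_{b_j}$, each equal to 1 with probability $\eta$. It follows the protocol, taking the answer to its $i$th probe to be $\xi$ on $o^*$, $\zeta_i$ elsewhere in $[m]$, and $0$ outside $[m]$. Those with $\xi=1$ and all $\zeta_i=0$ behave exactly as members do, and we make them members. The rest are dishonest.

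All these choices are made before the execution.

In cases 2 and 3, the tier has at least $N_j/2$ players other than $p$. Each is a member independently, with probability $1/m$ in case 2 and probability $\eta(1-\eta)^{b_j}\ge\eta/2$ in case 3. The expected number of members is thus at least $\lambda a_j/4$. By Chebyshev's inequality, the quota is missed with probability at most $16/\lambda$.

So $D_p=0$ with probability at least $1-16t/\lambda=0.84$. The protocol must therefore be correct for $p$ with probability at least $\frac23\cdot0.84=0.56$.

Now consider the reference execution in which $p$ and the members chosen in case 1 like nothing. It is independent of $o^*$. Indeed, the vectors in case 2 are independent of $o^*$, and in case 3 all answers on $[m]$ are independent bits of bias $\eta$, whatever $o^*$ is.

The two executions agree unless $p$ or a member chosen in case 1 probes $o^*$ in the reference execution. These players make at most $2(t+1)m/\lambda\le0.04m$ probes in total. The reference output of $p$ is the indicator of $o^*$ with probability at most $1/m\le0.01$. So the protocol is correct with probability at most $0.05$, a contradiction. $\square$

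We can now state the main theorem.

**Theorem 12.** *There is a constant $C$ such that the following holds for $2\le t\le L+1$ and $\log^Cn\le A\le n^{1/6}$. Let $r$ be the least ratio such that every profile with at most $t$ tiers has a public-coin protocol, with augmentation $A$, that achieves ratio $r$ for every supported player. Then*
$$r=\Theta\Big(\min\Big\{t,\ \log\frac{\log n}{\log A}\Big\}\Big).$$
*The upper bound holds with any number of dishonest players, and the lower bound holds with none.*

PROOF. For the upper bound, apply Theorem 10 with $\sqrt A$ in place of $A$. Its augmentation $\tilde O(\sqrt A)$ is at most $A$ when $C$ is large enough. By Lemma 11, it serves every supported player.

For the lower bound, note that $g=\lceil40A\rceil$ is at most $\min\{n^{1/5},A^2\}$. Theorem 3 therefore applies with
$$\ell=\min\Big\{t-1,\ 1+\Big\lfloor\log_3\frac{\log n}{5\log g}\Big\rfloor\Big\}\ge1,$$
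and gives $r\ge\ell/2$, which has the stated order. $\square$

## 8. CONCLUSION

With equal budgets, polylogarithmic augmentation makes similar preferences as useful as identical ones, up to a constant factor in the error. With unequal budgets the optimal factor is $\Theta(\log\log n)$, and only polynomial augmentation makes it constant for all profiles.

Several questions remain. Our protocol is given the quotas, as the protocol of [7] is given $B$. We do not know whether one protocol can compete with all choices of quotas at once. The protocol also uses public coins, and we have not shown how to remove them when most players are dishonest. Finally, Theorem 3 harms one player, which suffices for a per-player guarantee. It would be interesting to know how many supported players can be forced to lose a superconstant factor in the same instance.

## 9. REFERENCES

[1] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. *Tell me who I am: An interactive recommendation system.* Theory of Computing Systems, 45(2):261–279, 2009.

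[2] B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir, and M. Tuttle. *Collaborate with strangers to find own preferences.* SPAA, 2005.

[3] Y. Azar, A. Nisgav, and B. Patt-Shamir. *Recommender systems with non-binary grades.* SPAA, 2011.

[4] Y. Carmel and B. Patt-Shamir. *Comparison-based interactive collaborative filtering.* Theoretical Computer Science, 628:40–49, 2016.

[5] P. Drineas, M. W. Mahoney, and S. Muthukrishnan. *Sampling algorithms for $\ell_2$ regression and applications.* SODA, 2006.

[6] A. Frieze and R. Kannan. *Quick approximation to matrices and applications.* Combinatorica, 19(2):175–220, 1999.

[7] S. Gilbert, R. Guerraoui, F. Malakouti Rad, and M. Zadimoghaddam. *Collaborative scoring with dishonest participants.* SPAA, 2010.

[8] M. Inaba, N. Katoh, and H. Imai. *Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering.* SoCG, 1994.

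[9] M. Kearns, A. Roth, and E. Ryu. *Networked information aggregation via machine learning.* arXiv:2507.09683, 2025.

[10] A. Nisgav and B. Patt-Shamir. *Improved collaborative filtering.* ISAAC, 2011.

[11] T. Sarlós. *Improved approximation algorithms for large matrices via random projections.* FOCS, 2006.

[12] J. Steinhardt, G. Valiant, and M. Charikar. *Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction.* NIPS, 2016.

[13] J. A. Tropp. *User-friendly tail bounds for sums of random matrices.* Foundations of Computational Mathematics, 12(4):389–434, 2012.
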